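\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\title{Convergence rates for polyconvex registration\\ of rough images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyconvex regularization of image registration is well-defined as soon as the reference image is continuous. We determine its convergence rate for images that are continuous but rough. Let the image be a Lipschitz function plus an arbitrarily faint fractional Brownian field of Hurst index $H$. Then, almost surely, the deformed grey values determine every nonconstant deformation in $W^{1,p}$, $p>n$. With an $L^q$ data term every smooth diffeomorphism, however large, is recovered at the rate $\delta^{q/(1+qH)}$ in the generalized Bregman distance. No source condition is assumed. Unless the boundary traction is a pure pressure, no parameter choice does better, and the source condition of Kirisits and Scherzer holds if and only if $H\le 1-1/q$. For least squares the rate is thus linear for Brownian images and superlinear for rougher ones.
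\end{abstract}

\section{Introduction}
We consider the problem of recovering a deformation $u$ of a domain $\Omega\subset\R^n$ from the equation
\begin{equation}\label{eq:op}
	K(u):=I\circ u=v,
\end{equation}
where $I$ is a known grey-value image and $v$ is observed with an error of size $\delta$. A common approach is to minimize
\begin{equation}\label{eq:tik}
	\mathcal{T}_\alpha(u;v^\delta)=\|K(u)-v^\delta\|_{L^q}^q+\alpha\cR(u),
\end{equation}
where $\cR$ is an elastic energy with polyconvex integrand \cite{Bal77,BurModRut13,DroRum04}.

Kirisits and Scherzer \cite{KirSch17} showed that this is a well-defined regularization method for every continuous $I$. Building on \cite{Gra10,HofKalPoeSch07}, they introduced $W_{\!\mathrm{poly}}$-Bregman distances and obtained the rate $O(\delta)$ under a source condition. For registration they verified the condition in one case, where the solution is a rotation and minimizes $\cR$ globally. For differentiable $K$ they later related it to a range condition \cite{KirSch18}. Differentiable images also underlie the rates for elastography in \cite{SheHub25}. Ball and Horner \cite{BalHor24} allow measurable images and study existence and the exact recovery of affine maps.

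For smooth images, equation \eqref{eq:op} cannot detect motion along level sets. But continuous images need not be smooth, and fractional Brownian fields are a standard model for natural texture \cite{Pen84}. The aim of this article is to find out whether roughness of the image helps or harms the method, and by how much.

It helps. Let $I$ contain a fractional Brownian component of Hurst index $H$. We show that the single scalar equation \eqref{eq:op} then determines all $n$ components of a nonconstant $u$ (Theorem \ref{thm:inj}). Every smooth diffeomorphism $u^\dagger$ is recovered at the rate
\begin{equation}\label{eq:kappa}
	D^{\mathrm{poly}}_w(u^\delta_\alpha;u^\dagger)=O(\delta^\kappa),\qquad \kappa=\frac{q}{1+qH}
\end{equation}
(Theorem \ref{thm:rates}). Under a mild condition at the boundary this rate is exact, and the source condition of \cite{KirSch17} holds precisely when $\kappa\ge1$ (Theorem \ref{thm:sharp}). To our knowledge, that condition had not been verified for any class of large deformations. The rate comes from a variational inequality with exponent $\kappa$. For differentiable problems, exponents above one occur only at critical points of $\cR$ \cite{HofYam10}.

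The closest results on rough images that we know of come from statistics and probability. Uss et al.\ \cite{Uss14} give Cram\'er--Rao bounds for estimating a translation of a fractional Brownian texture. Anderes and Chatterjee \cite{AndCha09} recover a smooth planar deformation of a Gaussian field, up to a rigid motion, from quadratic variations. In both works the deformation is fixed independently of the field. A minimizer of \eqref{eq:tik} is only a Sobolev map and can adapt to the image, so we need estimates that hold for all deformations at once. Dalang and Mountford \cite{DalMou96} proved that Jordan arcs in level sets of the Brownian sheet are nowhere differentiable. Our Lemma \ref{lem:chain} is a quantitative statement of this kind for the set $\{(a,b):I(a)=I(b)\}$. Its proof and its use draw on the discretization idea of \cite{DvoErdKak61}, on local nondeterminism \cite{Pit78}, and on the principle that Sobolev functions are nearly affine at most scales \cite{Dor85}.

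\paragraph{Outline.} Section \ref{sec:prelim} describes the model, the Bregman distance and the Gaussian estimates that we need. Section \ref{sec:rough} contains the probabilistic arguments. There we prove injectivity, define $H$-rough images and show that fractional Brownian images are $H$-rough. Section \ref{sec:rates} is deterministic and gives upper and lower bounds on the convergence rate for every $H$-rough image.

\section{Preliminaries}\label{sec:prelim}

\subsection{The registration model}
Throughout, $n\ge2$, $p>n$, $1\le q<\infty$ and $0<H<1$. The number $\kappa$ is given by \eqref{eq:kappa}, so that
$$1/\kappa=H+1/q,\qquad \kappa<\min(q,1/H).$$
The set $\Omega\subset\R^n$ is open, bounded and connected, with Lipschitz boundary. We write $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_\lambda=\{x\in\Omega:d(x)<\lambda\}$. Then
$$c\min(\lambda,1)\le|\Omega_\lambda|\le C\lambda\qquad\text{for all }\lambda>0.$$
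Here and below $c$ and $C$ are positive constants which may change from line to line.

Elements of $U=W^{1,p}(\Omega,\R^n)$ are identified with their continuous representatives, which are differentiable almost everywhere. The image $I$ is a continuous function, which we take to be defined on all of $\R^n$. As in \cite[Prop.~3.1]{KirSch17}, the operator $K$ maps
$$\mathcal{D}(K)=\{u\in U:u(\Omega)\subset\bar\Omega\}$$
into $L^q(\Omega)$. No boundary values are prescribed.

Let $T(A)$ be the vector of all minors of $A\in\R^{n\times n}$, and let
$$\cR(u)=\int_\Omega f(\nabla u)\,dx,\qquad f=F\circ T.$$
We assume that $F$ is convex and lower semicontinuous with values in $[0,+\infty]$, and that it is finite and $C^2$ near $T(A)$ whenever $\det A>0$. We also assume that
\begin{equation}\label{eq:F}
	f(A')-f(A)-F'(T(A))\cdot\big(T(A')-T(A)\big)\ge c\big(|A'-A|^2+|A'-A|^p\big)
\end{equation}
for all $A'$, with $c$ uniform for $A$ in compact subsets of $\{\det A>0\}$. In particular $f(A')\ge c|A'|^p-C$. By the direct method, \eqref{eq:tik} has minimizers in $\mathcal{D}(K)$. We denote any of them by $u_\alpha^\delta$.

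\begin{exmp}
Let $g(A)$ be a positive multiple of $|A|^p$ or of $\operatorname{tr}[(A^\top A)^{p/2}]$. Then $g$ is convex, grows like $|A|^p$ and has a positive definite Hessian at invertible matrices. Hence the assumptions hold for $f(A)=g(A)+G(T(A))$, if $G\ge0$ is convex, lower semicontinuous and $C^2$ where the determinant is positive. This covers Examples 3.1 and 4.2 of \cite{KirSch17}, as well as energies that are infinite for $\det A\le0$.
\end{exmp}

A \emph{smooth deformation} is a bi-Lipschitz map $u^\dagger$ of $\bar\Omega$ onto itself which is the restriction of a $C^2$ map on $\R^n$ and has $\det\nabla u^\dagger>0$ on $\bar\Omega$. If $L_0\ge1$ is its bi-Lipschitz constant, then $u^\dagger(\Omega_\lambda)\subset\Omega_{L_0\lambda}$. The exact data are $v^\dagger=K(u^\dagger)$, and the noisy data satisfy $\|v^\delta-v^\dagger\|_{L^q}\le\delta$.

\subsection{Generalized Bregman distances}
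The set $W_{\!\mathrm{poly}}$ consists of the functionals on $U$ that are bounded and linear in $u$ and the minors of $\nabla u$, see \cite[Sec.~4]{KirSch17}. Such a $w$ is a $W_{\!\mathrm{poly}}$-subgradient of $\cR$ at $u^\dagger$ if
$$D^{\mathrm{poly}}_w(u;u^\dagger)=\cR(u)-\cR(u^\dagger)-w(u)+w(u^\dagger)$$
is nonnegative for all $u\in U$. At a smooth deformation, \cite[Lemma 4.1]{KirSch17} provides the subgradient
\begin{equation}\label{eq:w}
	w(u)=\int_\Omega\zeta\cdot T(\nabla u)\,dx,\qquad\zeta=F'(T(\nabla u^\dagger))\in C^1(\bar\Omega).
\end{equation}
Unless stated otherwise, $w$ denotes this functional. By \eqref{eq:F},
\begin{equation}\label{eq:E}
	D^{\mathrm{poly}}_w(u^\dagger+h;u^\dagger)\ge cE(h),\qquad E(h)=\int_\Omega|\nabla h|^2+|\nabla h|^p\,dx.
\end{equation}

The \emph{source condition} of \cite[Thm.~4.1]{KirSch17} asks for a subgradient $w$ at an $\cR$-minimizing solution $u^\dagger$ and for constants $\beta_1\in[0,1)$, $\beta_2,\bar\alpha>0$ and $\bar\rho>\bar\alpha\cR(u^\dagger)$ such that
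\begin{equation}\label{eq:source}
	w(u^\dagger)-w(u)\le\beta_1D^{\mathrm{poly}}_w(u;u^\dagger)+\beta_2\|K(u)-v^\dagger\|_{L^q}
\end{equation}
whenever $\mathcal{T}_{\bar\alpha}(u;v^\dagger)\le\bar\rho$.

\subsection{Fractional Brownian fields}
The fractional Brownian field of index $H$ is the continuous centred Gaussian field $B$ on $\R^n$ with $B(0)=0$ and $\mathbb{E}|B(y)-B(z)|^2=|y-z|^{2H}$. For all $y\in\R^n$ and $r>0$ the field $r^{-H}(B(y+r\,\cdot)-B(y))$ has the same law as $B$. For finitely many real $c_j$ with $\sum c_j=0$ we have the spectral formula
\begin{equation}\label{eq:spec}
	\Var\sum_jc_jB(y_j)=c_{n,H}\int_{\R^n}\Big|\sum_jc_je^{i\xi\cdot y_j}\Big|^2|\xi|^{-n-2H}\,d\xi.
\end{equation}
The following estimate is a form of Pitt's local nondeterminism \cite{Pit78}.

\begin{lem}\label{lem:lnd}
If $\sum c_j=0$, $c_0=1$ and $|y_j-y_0|\ge r$ for all $j\ne0$, then $\Var\sum c_jB(y_j)\ge cr^{2H}$, where $c$ depends only on $n$ and $H$.
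\end{lem}
\begin{proof}
Fix a smooth $\psi$ supported in the open unit ball with $\psi(0)=1$. Then $\sum c_j\psi((y_j-y_0)/r)=1$. Apply Fourier inversion to the left-hand side, followed by the Cauchy--Schwarz inequality and \eqref{eq:spec}. This gives $1\le Cr^{-2H}\Var\sum c_jB(y_j)$.
\end{proof}

Let $\mathcal{H}$ be the unit ball of the Cameron--Martin space of $B$. Every $g\in\mathcal{H}$ is continuous and satisfies
\begin{equation}\label{eq:cm}
	\Big|\sum_jc_jg(y_j)\Big|^2\le\Var\sum_jc_jB(y_j).
\end{equation}

\begin{lem}\label{lem:conc}
Let $\Phi:C^0(\R^n)\to\R$ be measurable with $|\Phi(b+tg)-\Phi(b)|\le\ell|t|$ for all $b\in C^0(\R^n)$, $g\in\mathcal{H}$ and $t\in\R$. Then $\Phi(B)$ is integrable and
$$\mathbb{P}\big(|\Phi(B)-\mathbb{E}\Phi(B)|>t\big)\le2\exp(-t^2/2\ell^2)\qquad\text{for all }t>0.$$
\end{lem}
\begin{proof}
This is the Gaussian concentration inequality, see \cite[Sec.~4.5]{Bog98}.
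\end{proof}

\section{Rough images}\label{sec:rough}
In this section
\begin{equation}\label{eq:image}
	I=I_0+\sigma B,
\end{equation}
where $\sigma>0$ and $I_0$ is a deterministic function on $\R^n$ with finite $H$-H\"older seminorm $[I_0]$. Every Lipschitz function on $\bar\Omega$ extends to such an $I_0$. The two theorems below are unaffected if $I$ is multiplied by a positive constant, so we take $\sigma=1$ in the lemmas and proofs.

The first lemma says that the grey values along two curves cannot agree over many scales, if the difference quotients of the curves change slowly from one scale to the next.

\begin{lem}\label{lem:chain}
Let $L,N\ge1$. There are $\varepsilon>0$ and $m_0$, depending only on $L,N,n,H$ and $[I_0]$, such that the following holds for every integer $m\ge m_0$. Outside an event of probability at most $2^{-Nm}$, there are no points $z$ and
$$z_k=(a_k,b_k)=z+2^{-k}V_k,\qquad m<k\le2m,$$
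in $\R^n\times\R^n$ with $|z|,|z_k|\le L$ and
\begin{enumerate}
\item[(a)] $\sum_{m<k<2m}|V_{k+1}-V_k|\le\varepsilon m$,
\item[(b)] $|a_k-a_j|\ge2^{-j}/L$ for $j<k$, and $|a_k-b_j|\ge2^{-j}/L$ for $j\le k$,
\item[(c)] $|I(a_k)-I(b_k)|\le2^{-3m}$ for all $k$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: Discretization.} Given such points, round $z$ to a nearest point $\hat z\in\varepsilon2^{-2m}\mathbb{Z}^{2n}$ and $V_k$ to a nearest point $\hat V_k\in\varepsilon\mathbb{Z}^{2n}$. Then $(\hat a_k,\hat b_k)=\hat z+2^{-k}\hat V_k$ lies within
$$r_k=\sqrt{2n}\,\varepsilon2^{-k}$$
of $z_k$. We require $\sqrt{2n}\,\varepsilon\le1/(4L)$, so that the rounded points satisfy (b) with $2L$ in place of $L$.

We count the rounded families that can arise from points satisfying (a) and (b). There are at most $(CL/\varepsilon)^{4n}2^{6nm}$ choices of $(\hat z,\hat V_{m+1})$. By (a), the absolute values of all coordinates of the integer vectors $(\hat V_{k+1}-\hat V_k)/\varepsilon$ sum to at most $\sqrt{2n}\,m+2nm\le4nm$. The number of $x\in\mathbb{Z}^D$ with $|x|_1\le S$ is at most $2^S\sum_x2^{-|x|_1}=2^S3^D$. Hence, for $m$ large in terms of $L/\varepsilon$, the rounded family belongs to a deterministic list of at most $C_0^m$ families. The constant $C_0$ depends only on $n$, and in particular not on $\varepsilon$.

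Fix a family from the list. Put $Y_k=I(\hat a_k)-I(\hat b_k)$ and
$$X_k=r_k^{-H}\Big(\max_{|y|\le r_k}|B(\hat a_k+y)-B(\hat a_k)|+\max_{|y|\le r_k}|B(\hat b_k+y)-B(\hat b_k)|\Big).$$
For large $m$ we have $2^{-3m}\le r_k^H$, and then (c) implies
\begin{equation}\label{eq:match}
	|Y_k|\le(1+2[I_0]+X_k)\,r_k^H\qquad\text{for all }k.
\end{equation}
It remains to bound the probability of \eqref{eq:match}.

\emph{Step 2: Most $X_k$ are bounded.} By scaling, $\mathbb{E}X_k=C_1$ depends only on $n$ and $H$. We have $\sum X_k=\Phi(B)$ for a seminorm $\Phi$. Let $\phi(t)=t^{-H}\min(2,t)$. For $g\in\mathcal{H}$, the number $\Phi(g)$ is a sum of normalized increments of $g$, two for each $k$. So \eqref{eq:cm} and \eqref{eq:spec} give
$$\Phi(g)^2\le4c_{n,H}\int_{\R^n}\Big(\sum_{m<k\le2m}\phi(r_k|\xi|)\Big)^2|\xi|^{-n}\,d\xi\le C_2m.$$
Here we used that $\sum_{k\in\mathbb{Z}}\phi(2^{-k}t)$ is bounded and that $\int_0^\infty\phi(t)\,dt/t<\infty$. The constant $C_2$ depends only on $n$ and $H$. By Lemma \ref{lem:conc}, for $\Lambda>C_1$,
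$$\mathbb{P}\Big(\sum X_k>\Lambda m\Big)\le2\exp\big(-(\Lambda-C_1)^2m/2C_2\big).$$

\emph{Step 3: Few $Y_k$ are small.} If \eqref{eq:match} holds and $\sum X_k\le\Lambda m$, then at least $m/2$ indices satisfy
\begin{equation}\label{eq:small}
	|Y_k|\le(1+2[I_0]+2\Lambda)\,r_k^H.
\end{equation}
The $Y_k$ are jointly Gaussian. By (b) and Lemma \ref{lem:lnd} with $y_0=\hat a_k$, the conditional variance of $Y_k$ given all $Y_j$ with $j<k$ is at least $c(2^{-k}/L)^{2H}$. So the conditional probability of \eqref{eq:small} is at most $C_3\varepsilon^H$, where $C_3$ depends on $\Lambda$ but not on $\varepsilon$, $k$ or $m$. Assume $C_3\varepsilon^H\le1$. Conditioning successively and summing over all sets of indices and all families, we bound the probability in the lemma by
$$C_0^m\Big(2\exp\big(-(\Lambda-C_1)^2m/2C_2\big)+2^m(C_3\varepsilon^H)^{m/2}\Big).$$
This is at most $2^{-Nm}$ if we choose first $\Lambda$ large and then $\varepsilon$ small.
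\end{proof}

\begin{thm}\label{thm:inj}
Almost surely, the image \eqref{eq:image} has the following property. If $u,\tilde u\in U$ and $I\circ u=I\circ\tilde u$, then $u=\tilde u$ or both maps are constant.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:chain} with $N=1$ and every integer $L$. By the Borel--Cantelli lemma, almost surely and for each $L$, points as in that lemma exist for only finitely many $m$. Fix such an image, and suppose that $I\circ u=I\circ\tilde u$ and that the open set $O=\{u\ne\tilde u\}$ is nonempty.

Let $x\in O$ be a point where both maps are differentiable, and suppose that $\nabla u(x)e\ne0$ for some vector $e$. Take $z=(u,\tilde u)(x)$ and $z_k=(u,\tilde u)(x+2^{-k}e)$. For $j<k$ we have
$$a_j-a_k=(2^{-j}-2^{-k})\nabla u(x)e+o(2^{-j}),$$
while $a_k-b_j\to u(x)-\tilde u(x)\ne0$. So there is an $L$ such that $|z|,|z_k|\le L$ and (b) hold for all large $m$. Condition (a) holds for all large $m$ because $V_k$ converges, and (c) is trivial. This is a contradiction.

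Thus $\nabla u=0$ almost everywhere in $O$, and by symmetry the same holds for $\tilde u$. On a component of $O$ both maps are constant. By continuity this component is closed in $\Omega$, so it equals $\Omega$.
\end{proof}

\begin{rmk}
For $u,\tilde u\in\mathcal{D}(K)$ the same conclusion holds for a residual set of images in $C^0(\bar\Omega)$. Indeed, consider the images for which $I\circ u=I\circ\tilde u$ has a solution with $\|u\|_U,\|\tilde u\|_U\le m$, $\|u-\tilde u\|_\infty\ge1/m$ and $\diam u(\Omega)\ge1/m$. They form a closed set, since $U$ embeds compactly into the continuous maps. By Theorem \ref{thm:inj} with small $\sigma$, this set has empty interior.
\end{rmk}

Rates require a quantitative version of injectivity. For $L\ge2$ let $\mathcal{C}_L$ be the set of pairs of curves $a,b\in W^{1,2}((0,1),\R^n)$ with
\begin{gather*}
	\|a\|_\infty,\ \|b\|_\infty,\ \|a'\|_{L^2},\ \|b'\|_{L^2}\le L,\\
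	|a(t)-a(t')|\ge|t-t'|/L,\qquad|a(t)-b(t')|\ge1\qquad\text{for all }t,t'.
\end{gather*}
For $y\in\R^n$ and $r>0$ define
\begin{align*}
	\tau_L(y,r)&=\inf_{(a,b)\in\mathcal{C}_L}r^{-H}\int_0^1\big|I(y+ra(t))-I(y+rb(t))\big|\,dt,\\
	\omega(y,r)&=r^{-H}\max_{|z|\le r}|I(y+z)-I(y)|.
\end{align*}
Both quantities are continuous in $y$. The first measures how well the image tells curves apart at scale $r$.

\begin{dfn}
An image $I\in C^0(\R^n)$ is \emph{$H$-rough}, if for all $L\ge2$ and $N>0$ there is a $C$ such that
\begin{equation}\label{eq:rough}
	\int_{\Omega_\lambda}\tau_L(y,r)^{-N}+\omega(y,r)^N\,dy\le C\lambda
\end{equation}
for all $r\in\{1,\frac12,\frac14,\dots\}$ and all $\lambda\ge r$.
\end{dfn}

The definition uses averages because a random image has unusually flat and unusually steep spots at every small scale. Averaging is what keeps logarithms out of the rates, and it allows us to decide the borderline case $\kappa=1$.

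\begin{lem}\label{lem:moments}
For the image \eqref{eq:image} and all $L\ge2$, $N>0$, the expectations of $\tau_L(y,r)^{-N}$ and $\omega(y,r)^N$ are bounded uniformly in $y$ and $r$.
\end{lem}
\begin{proof}
The field $r^{-H}(I(y+r\,\cdot)-I(y))$ is again of the form \eqref{eq:image}, with the same $[I_0]$. So we may take $y=0$ and $r=1$. The claim for $\omega$ follows from Lemma \ref{lem:conc}.

Suppose that $\tau_L(0,1)<2^{-4m}$. Choose a curve $\gamma=(a,b)\in\mathcal{C}_L$ for which $e=|I\circ a-I\circ b|$ has integral less than $2^{-4m}$. Extend $\gamma$ constantly to both sides, and put
$$V_k(t)=2^k\big(\gamma(t+2^{-k})-\gamma(t)\big).$$
The map $\gamma'\mapsto V_{k+1}-V_k$ is a Fourier multiplier whose symbol is bounded by $C\min(2^{-k}|\xi|,2^k/|\xi|)$. Plancherel's theorem gives
$$\int_\R\sum_k|V_{k+1}-V_k|^2\,dt\le CL^2.$$
By Chebyshev's inequality there is a $t\in[0,\frac12]$ with
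$$\sum_k|V_{k+1}(t)-V_k(t)|^2\le5CL^2,\qquad\sum_{m<k\le2m}e(t+2^{-k})\le5m2^{-4m}.$$
Take $z=\gamma(t)$ and $z_k=\gamma(t+2^{-k})$. The sum in (a) is at most $L\sqrt{5Cm}$. Hence, for large $m$, these points satisfy all conditions of Lemma \ref{lem:chain} with $2L$ in place of $L$. It follows that for every $N'$ and all large $m$
$$\mathbb{P}\big(\tau_L(0,1)<2^{-4m}\big)\le2^{-N'm}.$$
Choosing $N'>4N$ proves the claim.
\end{proof}

\begin{thm}\label{thm:rough}
The image \eqref{eq:image} is almost surely $H$-rough.
\end{thm}
\begin{proof}
It suffices to treat fixed integers $L$ and $N$. Let $r=2^{-k}$. By monotonicity we only need to consider $\lambda=r,2r,4r,\dots$, up to the first value that exceeds $\diam\Omega$. These are $O(k+1)$ values. Each integral in \eqref{eq:rough} is almost surely finite by Lemma \ref{lem:moments}, so we may disregard finitely many $k$.

Let $\mu$ be normalized Lebesgue measure on $\Omega_\lambda$, and let $Y(y)$ be either $\tau_L(y,r)^{-1}$ or $\omega(y,r)$. Then $\int Y^Nd\mu\le\Phi+\Psi$, where
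$$\Phi=\int\min(Y,k)^N\,d\mu,\qquad\Psi=k^{-3}\int Y^{N+3}\,d\mu.$$
Lemma \ref{lem:moments} gives $\mathbb{E}\Phi\le C$ and $\mathbb{E}\Psi\le Ck^{-3}$. The sum of $\Psi$ over all $k$ and $\lambda$ is therefore almost surely finite.

We show that $\Phi$ is concentrated. For $g\in\mathcal{H}$ let $G(y)$ be $r^{-H}$ times the oscillation of $g$ on the closed ball of radius $Lr$ about $y$. Adding $tg$ to the image changes $\tau_L(y,r)$ and $\omega(y,r)$ by at most $|t|G(y)$. It therefore changes $\Phi$ by at most
$$|t|\,Nk^{N+1}\int G\,d\mu.$$
Consider two increments of $B$, taken within the balls about $y$ and $y'$ respectively. Their covariance is a mixed second difference of $\frac12|\cdot|^{2H}$, up to sign. Its absolute value is at most $Cr^{2H}\chi(y,y')$, where
$$\chi(y,y')=\min\big\{1,(r/|y-y'|)^{2-2H}\big\}.$$
Hence \eqref{eq:cm} yields
$$\Big(\int G\,d\mu\Big)^2\le C\iint\chi\,d\mu\,d\mu,$$
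first for finitely supported probability measures, and then for $\mu$ by weak approximation. Since $|\Omega_\lambda|\ge cr$ and $n\ge2$, the pairs with $|y-y'|<r^{3/4}$ have measure at most $Cr^{3n/4-1}\le Cr^{1/2}$. For all other pairs $\chi\le r^{(1-H)/2}$.

Thus Lemma \ref{lem:conc} applies with $\ell=Ck^{N+1}2^{-k(1-H)/4}$. The probabilities $\mathbb{P}(\Phi>\mathbb{E}\Phi+1)$ are summable over $k$ and $\lambda$. By the Borel--Cantelli lemma the averages $\int Y^Nd\mu$ are almost surely bounded, and \eqref{eq:rough} follows from $|\Omega_\lambda|\le C\lambda$.
\end{proof}

\section{Convergence rates for rough images}\label{sec:rates}
From now on $I$ is any $H$-rough image and $u^\dagger$ is a smooth deformation. For the images \eqref{eq:image}, the results below therefore hold outside one null set, which does not depend on $u^\dagger$, $F$, $p$, $q$ or the noise. Constants may depend on $I$, $u^\dagger$ and the model, but not on $u$.

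For $u\in\mathcal{D}(K)$ and $\theta\in(0,1]$ we write
\begin{gather*}
	h=u-u^\dagger,\qquad E=E(h),\qquad D=D^{\mathrm{poly}}_w(u;u^\dagger),\\
	\rho=\rho(u)=\|K(u)-v^\dagger\|_{L^q},\qquad S_\theta=\{x\in\Omega:|h(x)|>\theta d(x)\}.
\end{gather*}
Both $\|h\|_\infty$ and $\rho$ are bounded on $\mathcal{D}(K)$, the former by $\diam\Omega$.

\begin{lem}\label{lem:stab}
Let $\varepsilon>0$ and $0<s<\min(q,1/H)$. There is a $C$ such that for all $u\in\mathcal{D}(K)$ and $\theta\in(0,1]$
\begin{align}
	|S_\theta|&\le\varepsilon E+C(\theta^{-H}\rho)^\kappa,\label{eq:S}\\
	\|h\|_{L^1}&\le\varepsilon E+C\rho^s\|h\|_\infty^{1-sH}.\label{eq:L1}
\end{align}
If $qH>1$, then also $\|h\|_{L^1}\le\varepsilon E+C\rho^{1/H}$.
\end{lem}
\begin{proof}
As $\partial\Omega$ is Lipschitz, there are $r_0\in(0,1]$ and unit vectors $e_1,\dots,e_J$ such that for every $x\in\Omega$ one of the segments $x+[0,r_0]e_j$ lies in $\Omega$. Extend $|\nabla h|$ and $|K(u)-v^\dagger|$ by zero outside $\Omega$. Let $Z$ be the set of $x\in\Omega$ with
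$$\max_j\,\sup_{r>0}\int_0^1|\nabla h(x+rte_j)|^p\,dt>\Lambda^p.$$
Add to $Z$ the null set of lines in the directions $e_j$ along which $h$ is not locally absolutely continuous with derivative $\nabla h\,e_j$. The one-dimensional maximal inequality and Fubini's theorem give $|Z|\le C\Lambda^{-p}E$. Fix $\Lambda$, independently of $u$, so that $(1+\diam\Omega)|Z|\le\varepsilon E$.

Put $M=\max\{\Lambda+L_0+1,\diam\Omega/r_0\}$ and
$$A_r=\{x\in\Omega\setminus Z:Mr\le|h(x)|<2Mr\},\qquad r=1,\tfrac12,\tfrac14,\dots$$
These sets cover $\{h\ne0\}\setminus Z$ and are empty for $r>r_0$. Given $x\in A_r$, choose $j$ such that $x+[0,r]e_j\subset\Omega$, and define
$$a(t)=\frac{u^\dagger(x+rte_j)-u^\dagger(x)}{r},\qquad b(t)=\frac{u(x+rte_j)-u^\dagger(x)}{r}.$$
The curve $a$ is $L_0$-bi-Lipschitz with $a(0)=0$. Moreover $M\le|b(0)|<2M$ and $\|b'-a'\|_{L^2}\le\Lambda$. Therefore $|a(t)-b(t')|\ge M-\Lambda-L_0\ge1$, and $(a,b)\in\mathcal{C}_L$ with $L=3M$. It follows that
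$$r^H\tau_L(u^\dagger(x),r)\le g_r(x):=\sum_j\int_0^1|K(u)-v^\dagger|(x+rte_j)\,dt\qquad\text{on }A_r.$$
By Minkowski's inequality $\|g_r\|_{L^q}\le J\rho$.

Let $0<\gamma<q$ and $\lambda\ge r$. We apply H\"older's inequality, substitute $y=u^\dagger(x)$ and use \eqref{eq:rough} with $N=\gamma q/(q-\gamma)$. This gives
$$|A_r\cap\Omega_\lambda|\le r^{-\gamma H}\int_{\Omega_\lambda}g_r(x)^\gamma\,\tau_L(u^\dagger(x),r)^{-\gamma}\,dx\le Cr^{-\gamma H}\rho^\gamma\lambda^{1-\gamma/q}.$$
Together with $|\Omega_\lambda|\le C\lambda$ we obtain
\begin{equation}\label{eq:level}
	|A_r\cap\Omega_\lambda|\le C\lambda\min\big\{1,(\rho r^{-H}\lambda^{-1/q})^\gamma\big\}.
\end{equation}

To prove \eqref{eq:S}, note that $S_\theta\cap A_r\subset\Omega_\lambda$ for $\lambda=2Mr/\theta$. With $\lambda_0=(\theta^{-H}\rho)^\kappa$, the right-hand side of \eqref{eq:level} is then at most $C\lambda\min\{1,(\lambda_0/\lambda)^{\gamma/\kappa}\}$. Choose $\gamma\in(\kappa,q)$. As $\lambda$ runs through a geometric sequence of ratio $\frac12$, these bounds sum to at most $C\lambda_0$.

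Taking $\lambda=1+\diam\Omega$ in \eqref{eq:level} gives
$$\|h\|_{L^1}\le\varepsilon E+C\sum_{r\le\|h\|_\infty}r\min\big\{1,(\rho r^{-H})^\gamma\big\}.$$
For $\gamma=s$ this yields \eqref{eq:L1}. If $qH>1$, choose $\gamma\in(1/H,q)$. Then the sum is at most $C\rho^{1/H}$.
\end{proof}

The next lemma uses the particular form of $W_{\!\mathrm{poly}}$-subgradients. Since minors are divergences, $w$ is of lower order away from the boundary.

\begin{lem}\label{lem:w}
There is a $C$ such that for all $u\in\mathcal{D}(K)$ and $\theta\in(0,1]$
$$|w(u)-w(u^\dagger)|\le C\int_{S_\theta}\theta+|\nabla h|+|\nabla h|^n\,dx+C\int_\Omega|h|\big(1+|\nabla h|^{n-1}\big)\,dx.$$
If $h=0$ on $\partial\Omega$, the first integral can be omitted.
\end{lem}
\begin{proof}
Let $\tilde h(x)$ be the projection of $h(x)$ onto the closed ball of radius $\theta d(x)$ about the origin. The projection is $1$-Lipschitz in the point and in the radius. Hence $\tilde h\in W^{1,p}_0(\Omega,\R^n)$, $|\tilde h|\le|h|$ and $|\nabla\tilde h|\le|\nabla h|+\theta$. Outside $S_\theta$ we have $\nabla\tilde h=\nabla h$ almost everywhere. Since
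\begin{equation}\label{eq:T}
	|T(\nabla u^\dagger+A)-T(\nabla u^\dagger)|\le C(|A|+|A|^n)
\end{equation}
for all matrices $A$, the first term in the claim bounds $|w(u)-w(u^\dagger+\tilde h)|$.

Let $T_j$ be the individual minors. For $\bar u\in U$ the rows of $T_j'(\nabla\bar u)\in L^{p/(n-1)}$ are divergence free in the sense of distributions. For smooth maps this is Piola's identity, and it extends to $U$ by density. Testing it with $\zeta_j\tilde h$ gives
\begin{align*}
	w(u^\dagger+\tilde h)-w(u^\dagger)&=\sum_j\int_0^1\!\!\int_\Omega\zeta_j\,T_j'(\nabla u^\dagger+t\nabla\tilde h)\cdot\nabla\tilde h\,dx\,dt\\
	&=-\sum_j\int_0^1\!\!\int_\Omega\tilde h\cdot T_j'(\nabla u^\dagger+t\nabla\tilde h)\nabla\zeta_j\,dx\,dt.
\end{align*}
This is bounded by the second term. If $h=0$ on $\partial\Omega$, the last computation applies to $h$ itself.
\end{proof}

We can now state the main result.

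\begin{thm}\label{thm:rates}
Let $I$ be $H$-rough, let $u^\dagger$ be a smooth deformation and let $\kappa=q/(1+qH)$. Then $u^\dagger$ is the only solution of $K(u)=v^\dagger$. For every $\beta_1>0$ there is a $\beta_2$ such that
\begin{equation}\label{eq:vi}
	|w(u^\dagger)-w(u)|\le\beta_1D^{\mathrm{poly}}_w(u;u^\dagger)+\beta_2\|K(u)-v^\dagger\|_{L^q}^\kappa
\end{equation}
for all $u\in\mathcal{D}(K)$. In particular, the source condition \eqref{eq:source} holds if $H\le1-1/q$.

For every $H\in(0,1)$, the choice $\alpha\sim\delta^{q-\kappa}$ gives
$$D^{\mathrm{poly}}_w(u^\delta_\alpha;u^\dagger)=O(\delta^\kappa)\quad\text{and}\quad\|K(u_\alpha^\delta)-v^\delta\|_{L^q}=O(\delta),$$
and the error $h=u^\delta_\alpha-u^\dagger$ satisfies $\|h\|_{L^1}+\|\nabla h\|_{L^2}^2+\|\nabla h\|_{L^p}^p=O(\delta^\kappa)$.
\end{thm}
\begin{proof}
If $\rho=0$, then \eqref{eq:L1} gives $\|h\|_{L^1}\le\varepsilon E$ for every $\varepsilon>0$. So $h=0$.

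Let $\eta>0$. Since $n<p$ and $h$ is bounded, Lemma \ref{lem:w} with $\theta=1$ and Young's inequality give
\begin{equation}\label{eq:young}
	|w(u)-w(u^\dagger)|\le\eta E+C_\eta\big(|S_1|+\|h\|_{L^1}\big).
\end{equation}
By Lemma \ref{lem:stab} with $\varepsilon=\eta/C_\eta$ and $s=\kappa$, this is at most $3\eta E+C\rho^\kappa$. Now \eqref{eq:E} yields \eqref{eq:vi}. If $H\le1-1/q$, then $\kappa\ge1$, and $\rho^\kappa\le C\rho$ because $\rho$ is bounded.

The rates follow in the usual way \cite{Gra10,HofYam10}. Let $u=u^\delta_\alpha$ and $\beta_1=\frac12$. Then $\cR(u)-\cR(u^\dagger)\ge\frac12D-\beta_2\rho^\kappa$ and $\|K(u)-v^\delta\|_{L^q}^q\ge2^{1-q}\rho^q-\delta^q$. Comparing $u$ with $u^\dagger$ in \eqref{eq:tik} we get
\begin{equation}\label{eq:basic}
	2^{1-q}\rho^q+\tfrac{\alpha}{2}D\le2\delta^q+\alpha\beta_2\rho^\kappa.
\end{equation}
For $\alpha\sim\delta^{q-\kappa}$ this implies $(\rho/\delta)^q\le C+C(\rho/\delta)^\kappa$. As $\kappa<q$, we find $\rho\le C\delta$ and then $D\le C\delta^\kappa$. The bounds on $h$ follow from \eqref{eq:E} and \eqref{eq:L1}.
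\end{proof}

\begin{rmk}
For $\beta_1\le1$, inequality \eqref{eq:vi} implies $\cR(u^\dagger)-\cR(u)\le\beta_2\rho(u)^\kappa$. For $\kappa>1$ and differentiable $K$, this would rule out every admissible direction in which $\cR$ decreases to first order. That obstruction disappears here, because a displacement of size $t$ changes the data by about $t^H$.
\end{rmk}

The exponent $\kappa$ is determined by a boundary layer. Let $\nu$ be the outer unit normal of $\Omega$. The constraint $u(\Omega)\subset\bar\Omega$ can balance a traction $f'(\nabla u^\dagger)\nu$ only if it is a pure pressure. We consider all other cases, and assume that there is a point $x_0\in\partial\Omega$, near which $\partial\Omega$ is $C^1$, with
\begin{equation}\label{eq:traction}
	f'(\nabla u^\dagger(x_0))\,\nu(x_0)\notin\{-t\,\nu(u^\dagger(x_0)):t\ge0\}.
\end{equation}
Note that $\partial\Omega$ is then also $C^1$ near $u^\dagger(x_0)$.

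\begin{thm}\label{thm:sharp}
Let $I$ be $H$-rough and let $u^\dagger$ be a smooth deformation satisfying \eqref{eq:traction}. There is a $c>0$ such that for every small $\delta$ there are data $v^\delta$ with $\|v^\delta-v^\dagger\|_{L^q}\le\delta$ and
$$D^{\mathrm{poly}}_w(u^\delta_\alpha;u^\dagger)\ge c\,\delta^\kappa$$
for all $\alpha>0$ and all minimizers $u^\delta_\alpha$. Moreover, the source condition \eqref{eq:source} holds for some $W_{\!\mathrm{poly}}$-subgradient at $u^\dagger$ if and only if $H\le1-1/q$.
\end{thm}
\begin{proof}
\emph{Step 1: Boundary layers.} We construct $c_0,t_0>0$ and maps $u_t\in\mathcal{D}(K)$, $0<t\le t_0$, with
\begin{equation}\label{eq:ut}
	\rho(u_t)\le t,\qquad\cR(u_t)\le\cR(u^\dagger)-c_0t^\kappa.
\end{equation}
Write $P=f'(\nabla u^\dagger)\in C^1(\bar\Omega)$. By \eqref{eq:traction} there is a unit vector $e$ with $e\cdot P\nu(x_0)<0$ and $e\cdot\nu(u^\dagger(x_0))<0$. Let $\varphi$ be smooth with values in $[0,1]$ and $\varphi(x_0)=1$, and put
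$$h_\ell=\eta\,\varphi\max(\ell-d,0)\,e,\qquad\eta,\ell\in(0,1).$$
We take the support of $\varphi$ so small that $\int_{\partial\Omega}\varphi\,e\cdot P\nu<0$ and that $e$ points strictly into $\Omega$ along $u^\dagger(\partial\Omega\cap\operatorname{supp}\varphi)$. Then $u^\dagger+h_\ell\in\mathcal{D}(K)$ for small $\ell$.

The function $h_\ell$ vanishes outside $\Omega_\ell$, and $|h_\ell|\le\eta\ell$, $|\nabla h_\ell|\le C\eta$. For small $\eta$, Taylor's formula and the divergence theorem give
$$\cR(u^\dagger+h_\ell)-\cR(u^\dagger)\le\eta\ell\int_{\partial\Omega}\varphi\,e\cdot P\nu+C\eta\ell^2+C\eta^2\ell.$$
For a fixed small $\eta$ this is at most $-c\ell$ for all small $\ell$. Let $r\in[\ell,2\ell)$ be a power of two. By \eqref{eq:rough},
$$\rho(u^\dagger+h_\ell)^q\le r^{qH}\int_{\Omega_r}\omega(u^\dagger(x),r)^q\,dx\le C\ell^{1+qH}.$$
So $u_t=u^\dagger+h_\ell$ satisfies \eqref{eq:ut}, if $\ell$ is a small multiple of $t^\kappa$.

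\emph{Step 2: The source condition.} For small $t$ we have $\mathcal{T}_{\bar\alpha}(u_t;v^\dagger)\le\bar\rho$. For any subgradient, \eqref{eq:source} then implies
$$c_0t^\kappa\le\cR(u^\dagger)-\cR(u_t)\le\beta_2t.$$
This forces $\kappa\ge1$. The converse is part of Theorem \ref{thm:rates}.

\emph{Step 3: A second estimate for $w$.} The first integral in Lemma \ref{lem:w} is at most $2\theta|S_\theta|+2E/\theta$, since $|\nabla h|\le\theta+|\nabla h|^2/\theta$. The second is at most $C(\|h\|_{L^1}+E)$. Apply Lemma \ref{lem:stab} with $\varepsilon=1$ and a fixed $s\in(\kappa,\min(q,1/H))$. For all $u\in\mathcal{D}(K)$ and $\theta\in(0,1]$ we obtain
$$|w(u)-w(u^\dagger)|\le C\theta^{-1}D+C\big(\theta^{1-H\kappa}+\rho^{s-\kappa}\big)\rho^\kappa.$$
Since $H\kappa<1$, we can fix $\theta$ and $\rho_0\in(0,t_0]$ so small that
\begin{equation}\label{eq:reverse}
	|w(u)-w(u^\dagger)|\le CD+\tfrac{c_0}{2}(\rho/4)^\kappa\qquad\text{whenever }\rho\le\rho_0.
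\end{equation}

\emph{Step 4: The lower bound.} Let $\delta\le t_0$ and $v^\delta=K(u_\delta)$, with $u_\delta$ from \eqref{eq:ut}. Let $u$ minimize \eqref{eq:tik} for some $\alpha>0$, and let $\rho=\rho(u)$. Put $t=\delta$ if $\rho\le4\delta$, and $t=\min(\rho/2,t_0)$ otherwise. In both cases
$$\|K(u_t)-v^\delta\|_{L^q}\le\|K(u)-v^\delta\|_{L^q}.$$
Indeed, the left-hand side is zero in the first case and at most $\rho/2+\delta\le\rho-\delta$ in the second. Minimality of $u$ gives $\cR(u)\le\cR(u_t)$, and therefore
$$c_0t^\kappa\le\cR(u^\dagger)-\cR(u)\le w(u^\dagger)-w(u).$$
If $\rho\le\rho_0$, then $t\ge\max(\delta,\rho/4)$, and \eqref{eq:reverse} yields $D\ge ct^\kappa\ge c\delta^\kappa$. If $\rho>\rho_0$, then $t\ge\rho_0/4$. By \eqref{eq:T} and \eqref{eq:E} we have $|w(u)-w(u^\dagger)|\le C(D^{1/2}+D)$. So in this case $D$ is bounded below by a positive constant.
\end{proof}

\begin{exmp}
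Let $\partial\Omega$ be $C^1$ near $x_0$, and write $A=\nabla u^\dagger(x_0)$ and $\nu=\nu(x_0)$. The outer normal at $u^\dagger(x_0)$ is a positive multiple of $A^{-\top}\nu$.

For $f(A)=|A|^p/p+|\det A|^s/s$ with $s>1$, as in \cite[Ex.~4.2]{KirSch17}, we find
$$f'(A)\nu\cdot A^{-\top}\nu=|A|^{p-2}+(\det A)^s|A^{-\top}\nu|^2>0.$$
So every smooth deformation satisfies \eqref{eq:traction}.

For the registration energy $f(A)=\operatorname{tr}[(A^\top A)^{p/2}]+pe^{1-\det A}$ of \cite[Ex.~3.1]{KirSch17}, the matrix $f'(A)A^\top$ differs from $p(AA^\top)^{p/2}$ by a multiple of the identity. The traction is therefore normal only if $A^{-\top}\nu$ is an eigenvector of $AA^\top$. So \eqref{eq:traction} holds whenever $u^\dagger$ shears the boundary at $x_0$, that is, whenever $A\nu$ is not normal to $\partial\Omega$.

In both cases, least squares registration has the exact worst-case rate $\delta^{2/(1+2H)}$, and the source condition holds if and only if $H\le\frac12$.
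\end{exmp}

If the boundary values of $u^\dagger$ are known, then no boundary layer forms and the rate improves.

\begin{prop}\label{prop:clamped}
Let $I$ be $H$-rough and let $u^\dagger$ be a smooth deformation. Minimize \eqref{eq:tik} over those $u\in\mathcal{D}(K)$ that agree with $u^\dagger$ on $\partial\Omega$.

If $qH>1$ and $\alpha\sim\delta^{q-1/H}$, then $D^{\mathrm{poly}}_w(u^\delta_\alpha;u^\dagger)=O(\delta^{1/H})$.

If $qH<1$, there is an $\alpha_0>0$ such that $D^{\mathrm{poly}}_w(u^\delta_\alpha;u^\dagger)\le4\delta^q/\alpha$ for all $\alpha\in(0,\alpha_0]$ and $\delta\ge0$. In particular, exact data are inverted exactly for all such $\alpha$.
\end{prop}
\begin{proof}
By the last statement of Lemma \ref{lem:w}, inequality \eqref{eq:young} holds without $|S_1|$. If $qH>1$, Lemma \ref{lem:stab} gives \eqref{eq:vi} with $1/H$ in place of $\kappa$, and we conclude as before.

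Let $qH<1$. Since $h$ vanishes on $\partial\Omega$, we have $\|h\|_\infty\le CE^{1/p}$. Then \eqref{eq:L1} and Young's inequality give
$$\|h\|_{L^1}\le2\varepsilon E+C\rho^{s'},\qquad s'=\frac{s}{1-(1-sH)/p}.$$
For $s$ close to $q$ we have $s'>q$. As $\rho$ is bounded, \eqref{eq:vi} and \eqref{eq:basic} hold with $q$ in place of $\kappa$. Take $\alpha_0=2^{1-q}/\beta_2$. If $\delta=0$, then $D=0$, and so $h=0$ by \eqref{eq:E}.
\end{proof}

\section{Conclusion}
We have considered two questions about registration with a rough reference image. (i) Do the data determine the deformation? (ii) At what rate does polyconvex regularization recover it?

For fractional Brownian images, Theorem \ref{thm:inj} answers the first question positively for all nonconstant deformations in $W^{1,p}$. Theorems \ref{thm:rough}, \ref{thm:rates} and \ref{thm:sharp} answer the second for smooth deformations of any size. The rate is $\delta^{q/(1+qH)}$, and it is exact under the boundary condition \eqref{eq:traction}. In that case the validity of the source condition depends only on the roughness of the image and on the exponent of the data term.

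These results concern global minimizers and images that are rough at all scales. They do not address pixelation or the computation of minimizers. We also do not claim that the exponents in Proposition \ref{prop:clamped} are optimal.

\end{document}
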